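# How Strong Are the Bilevel Inequalities for the Capacitated Vertex Separator Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with vertex costs and a capacity $b$, we consider the removal of a cheapest set of vertices that leaves components of at most $b$ vertices. This is the capacitated vertex separator problem when the number of shores is not binding. Furini, Ljubić, Malaguti, and Paronuzzi derived component and Benders inequalities for it from a bilevel model, and tightened them by capping each coefficient at the right-hand side. We prove that the worst-case integrality gap of either tightened family is $\Theta(\sqrt{b/\log b})$. The lower bound holds with unit costs and survives the addition of all the other inequalities in their formulation. On graphs with no $K_h$ minor the gap is $O(h^7)$ for every $b$, so it is constant on planar graphs. Without the capping, the gap is $\Omega(\sqrt b)$ already on weighted stars. The proofs interpret the capped inequalities through a rent-or-buy network design problem. For graphs with a fixed excluded minor, they also give a randomized constant-factor approximation algorithm that respects the capacity exactly, with $b$ part of the input.

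**Keywords:** vertex separators • bilevel optimization • integrality gap • excluded minors • rent-or-buy network design

## 1. Introduction

Given a graph, we wish to delete vertices of small total cost so that only small connected pieces are left.

**Definition 1** ($b$-Separator Problem). Let $G=(V,E)$ be a simple undirected graph with costs $c\in\mathbb R_+^V$, and let $b\ge2$ be an integer. A set $S\subseteq V$ is a *$b$-separator* if every component of $G-S$ has at most $b$ vertices. The problem is to find a $b$-separator of minimum cost.

The *capacitated vertex separator problem* (CVSP) also requires that the components be packed into $k$ shores of at most $b$ vertices each. This is no restriction when $k\ge|V|$, the case that models the protection of a network against a virus.

Furini et al. (2022) treated the CVSP as a game in which a leader deletes vertices and a follower selects a largest surviving component. Let $T$ be a subtree of $G$ with $b+t$ vertices, $t\ge1$. Let $M_T(v)$ be $|V(T)|$ minus the number of vertices in a largest component of $T-v$. They showed that the incidence vector $x$ of a $b$-separator satisfies the *component inequality* $\sum_v M_T(v)x_v\ge t$, and hence its *tightened* form

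$$\sum_{v\in V(T)}\min\{t,M_T(v)\}\,x_v\ \ge\ t. \tag{1}$$

For $t=1$, this is the classical *connectivity constraint* $\sum_{v\in V(T)}x_v\ge1$.

They obtained two more families, which are tightened in the same way. In the *degree inequalities*, $M_T(v)$ is replaced by $b(\deg_T(v)-1)+1$. In the *Benders inequalities*, $T$ is rooted, the root has coefficient $|V(T)|-1$, and any other vertex $v$ has coefficient $2s_v-1$, where $s_v$ is the size of its subtree. The Benders coefficients are at least $M_T(v)$.

Furini et al. compared these families tree by tree and by experiment. We ask how close to the optimum the linear programming bound comes when all trees are used.

**Definition 2** (Integrality Gap). Let $P(G,b)$ be the set of $x\in[0,1]^V$ that satisfy all inequalities (1). The *gap* $\gamma(G,b)$ is the least $\gamma\ge1$ such that, for every $c\ge0$ and every $x\in P(G,b)$, some $b$-separator has cost at most $\gamma\,c\cdot x$.

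### 1.1. Notation

We write $x(S)=\sum_{v\in S}x_v$ and regard a vector $x\ge0$ as assigning lengths to the vertices. The length of a path includes both ends, and $d(u,v)$ is the least length of a path from $u$ to $v$. Thus $d(v,v)=x_v$, and $d$ satisfies the triangle inequality. We define

$$B(v,\rho)=\{u:d(v,u)\le\rho\},\qquad \operatorname{dist}(A,u)=\min_{a\in A}\{d(a,u)-x_a\}.$$

The latter is the cost of joining $u$ to $A$ when the vertices of $A$ are free, and it is infinite if $A=\emptyset$. A vertex set is *connected* if it is nonempty and induces a connected subgraph.

### 1.2. Paper Contributions

We prove that the supremum of $\gamma(G,b)$ over all graphs is $\Theta(\sqrt{b/\log b})$ (Theorem 1). The lower bound applies to the entire natural-space formulation of Furini et al., with unit costs and any $k\ge2$.

We then prove that $\gamma(G,b)=O(h^7)$ if $G$ has no $K_h$ minor, whatever the capacity (Theorem 2). A polynomial dependence on $h$ is necessary. For fixed $h$, the proof gives a constant-factor approximation algorithm for the $b$-separator problem that runs in expected polynomial time (Corollary 1).

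Both theorems also hold for the tightened Benders inequalities. The upper bounds concern a nonbinding number of shores, and Section 1.4 shows that this restriction is needed.

Section 2 reduces the upper bounds to a question in network design. Section 3 treats general graphs, Section 4 treats graphs with an excluded minor, and Section 5 concludes.

### 1.3. Literature Review

Exact algorithms for the CVSP are due to Borndörfer et al. (1998), Bastubbe and Lübbecke (2020), and Furini et al. (2022). The $b$-separator problem is also called component order connectivity. Ben-Ameur et al. (2015) studied its polytope and gave a $(b+1)$-approximation. When $b$ is part of the input, the problem is W[1]-hard in the solution size even on planar graphs (Marx et al. 2022).

The closest work is that of Lee (2019), which builds on the spreading metrics of Even et al. (1999). Lee rounds a linear program at a loss of $O(\log b/\varepsilon)$, leaving components of up to $b/(1-2\varepsilon)$ vertices. Exhaustive search then gives an $O(\log b)$-approximation in time exponential in $b$. For unit costs, one can instead delete arbitrary excess vertices and charge them to the connectivity constraints. This bounds the gap of (1) by $O(\sqrt{b\log b})$. Theorem 1 gains a factor $\log b$, allows arbitrary costs, and is tight.

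Our lower bound uses random neighborhoods of logarithmic size, like the random instances of Chlamtáč et al. (2017) for small set bipartite vertex expansion. For that problem they proved a semidefinite gap of $\tilde\Omega(\sqrt n)$. Encoding a set system by a clique and an independent set follows Drange et al. (2016) and Lee (2019).

For graphs with an excluded minor, the decompositions of Klein et al. (1993) and Abraham et al. (2019) lead to constant factors when the capacity may be exceeded; see also Feige et al. (2008). The difficulty is to remove the last excess vertices, because many small pieces may share their boundary vertices. For the related planar problem of separating a quota of terminals from a root by deleting vertices, Duan (2026) obtains a factor of twice the maximum degree. We know of no published constant-factor algorithm for the planar $b$-separator problem with $b$ part of the input.

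The question in Section 2 is an unrooted, vertex-weighted version of the comparison between tree routing and dynamic routing in robust network design. Goyal et al. (2011) related that comparison to rent-or-buy problems and proved a tight logarithmic gap for edge costs.

### 1.4. Examples of Weak Relaxations

*Without tightening.* Take a star with $b+t$ vertices, where $t=\lceil\sqrt b\rceil$. The center costs $t$ and each leaf costs $1$, so the optimum is $t$. Assign $t/b$ to the center and $1/b$ to each leaf. This point satisfies the untightened component inequalities and the connectivity constraints, and its cost is $O(1)$.

*With degree inequalities only.* Take $b\ge4$ and a square grid of side $m=2\lceil\sqrt b\rceil$ with unit costs. Deleting fewer than $m/2$ vertices leaves a full column and more than $m/2$ full rows, so the optimum is at least $\sqrt b$. A subtree with $b+t$ vertices has at least $(b+t-2)/3$ inner vertices, each with tightened coefficient at least $\min\{t,b+1\}$. Hence the constant vector $3/(b-1)$ satisfies all tightened degree inequalities, at cost $O(1)$.

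*With a binding number of shores.* The formulation of Furini et al. contains the *bin-packing constraints* $x(Y)\ge1$, for all $Y$ such that the components of $G[Y]$ do not fit into $k$ shores. On $2kb$ isolated vertices, the CVSP optimum is $kb$. The constant vector $1/(kb+1)$ satisfies these constraints and has value below $2$.

## 2. A Rent-or-Buy Interpretation of the Inequalities

### 2.1. Rent-or-Buy Inequalities

Let $H$ be a connected graph with lengths $x$. A designer buys a connected set $A$ at $t$ times its length, and every vertex then rents a path to $A$. With distances measured in $H$, put

$$\operatorname{rent}(A)=\sum_{u\in V(H)}\operatorname{dist}(A,u),\qquad \mathrm{RB}_t(H)=\min_{A\text{ connected}}\{t\,x(A)+\operatorname{rent}(A)\}.$$

Let $Q(G,b)$ be the set of $x\ge0$ such that

$$\mathrm{RB}_t(H)\ge t\quad\text{for every connected induced subgraph $H$ with $b+t$ vertices, } t\ge1. \tag{2}$$

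**Proposition 1.** *We have $P(G,b)\subseteq Q(G,b)$. If $x\ge0$ satisfies all tightened Benders inequalities, then $2x\in Q(G,b)$.*

**Proof.** Given $H$ and $A$, extend a spanning tree of $H[A]$ by a shortest-path forest to a spanning tree $T$ of $H$, rooted in $A$. For $v\notin A$, let $s_v$ be the size of the subtree of $v$. Then $\sum_{v\notin A}s_vx_v=\operatorname{rent}(A)$.

The component of $T-v$ containing $A$ has $|V(T)|-s_v$ vertices, so $M_T(v)\le s_v$. Bounding the coefficients in (1) by $t$ on $A$ and by $s_v$ elsewhere gives (2). Outside $A$, the Benders coefficients are at most $2s_v$, which gives the second claim. □

All our upper bounds are proved for $Q(G,b)$, so they cover both families.

### 2.2. Components of Small Diameter

**Proposition 2.** *Let $x\in Q(G,b)$.*

*(a) Every ball $B(v,1/3)$ of $G$ has at most $3b/2$ vertices.*

*(b) Let $C$ be a set of $b+t$ vertices, $t\ge1$, with $d(u,v)\le1/3$ in $G$ for all $u,v\in C$. Then $t\le b/2$, and every connected induced subgraph $H$ of $G[C]$ with more than $b$ vertices satisfies $\mathrm{RB}_t(H)\ge 2t/3$.*

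**Proof.** (a) Suppose that the ball has $b+t$ vertices, $t\ge1$. It contains the shortest paths from $v$ to its vertices. Applying (2) to it with $A=\{v\}$ gives $t\le tx_v+(b+t)(1/3-x_v)\le(b+t)/3$. Hence $t\le b/2$.

(b) The bound on $t$ follows from (a). Let $A\subseteq V(H)$ be connected, and fix $a\in A$. Add to $H$ the missing vertices of $B(a,1/3)\supseteq C$, in the order in which Dijkstra's algorithm from $a$ scans them, until there are $b+t$ vertices. Fewer than $t$ vertices are added, and each is within distance $1/3$ of $a$ in the enlarged graph. Inequality (2) for that graph gives $t\le t\,x(A)+\operatorname{rent}(A)+t/3$, where the rent is computed in $H$. □

The following decompositions are known. Part (a) is Lee's (2019) version of the method of Călinescu et al. (2005). We derive the form that we need.

**Proposition 3.** *For any graph with lengths $x$ and any $\Delta>0$, there is a random vertex set $Z$ such that $\Pr[v\in Z]\le\kappa x_v/\Delta$ for all $v$, and $d(u,v)\le\Delta$ whenever $u$ and $v$ lie in the same component after $Z$ is removed. Here $d$ is measured in the original graph, and one can take*

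*(a) $\kappa=4(1+\ln m)$, if all balls of radius $\Delta$ have at most $m\ge1$ vertices;*

*(b) $\kappa=O(h)$, if the graph has no $K_h$ minor.*

**Proof.** (a) Choose $\rho\in[\Delta/4,\Delta/2]$ and an order of the vertices uniformly and independently. Assign $v$ to the first $w$ with $d(w,v)-x_v\le\rho$, and put $v$ in $Z$ if $d(w,v)>\rho$. For two adjacent survivors, the choice of each is eligible for the other, so their choices agree. Each component therefore lies in a ball of radius $\rho$.

If $x_v>\Delta/2$, the probability bound is trivial. Otherwise only vertices of $B(v,\Delta)$ can remove $v$. The $i$th closest does so with probability at most $4x_v/(i\Delta)$, because $\rho$ must fall in an interval of length $x_v$ and that vertex must precede the closer ones. Sum over $i$.

(b) Give each edge $uv$ length $\max\{x_u,x_v\}$. Abraham et al. (2019) construct a random partition into clusters of diameter at most $\Delta/2$ in this metric, which splits any given ball of radius $\rho$ with probability $O(h\rho/\Delta)$. Put $v$ in $Z$ if $x_v>\Delta/2$, or if $v$ has a neighbor $u$ in another cluster with $x_u\le x_v$. The latter event splits the ball of radius $x_v$ around $v$, which gives the probability bound. Every edge between clusters loses an end, and survivors $u,v$ in one cluster satisfy $d(u,v)\le x_u+\Delta/2\le\Delta$. □

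### 2.3. Removing the Excess Vertices

Let $H$ be connected with $n$ vertices, and let $Z\subseteq V(H)$. A component of $H-Z$ is *giant* if it has more than $n/2$ vertices. Let $\operatorname{out}(Z)$ be the set of vertices of $H$ that are not in a giant component of $H-Z$. In particular, $Z\subseteq\operatorname{out}(Z)$. There is at most one giant component, and it is connected, which gives the following facts.

**Observation 1.** (a) If no component of $H-Z$ meets both $Y_1$ and $Y_2$, then one of these sets lies in $\operatorname{out}(Z)$. (b) If $Z\subseteq\operatorname{out}(Z')$, then $\operatorname{out}(Z)\subseteq\operatorname{out}(Z')$.

**Definition 3** (Expansion and Ratio). Let $1\le t\le n/2$ be an integer. A vector $z\ge0$ is *$t$-expanding* on $H$ if

$$z(Z)\ge\min\{t,|\operatorname{out}(Z)|\}\qquad\text{for all }Z\subseteq V(H). \tag{3}$$

The graph $H$ has *ratio* $\Gamma$ if $\mathrm{RB}_t(H)\le\Gamma\,x\cdot z$ for all such $t$, all lengths $x$, and all $t$-expanding $z$.

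Taking $Z=\{v\}$ in (3) shows that $z_v\ge1$ for every $v$.

**Proposition 4.** *Let $x\in Q(G,b)$, and let $\kappa$ be valid in Proposition 3 for $\Delta=1/3$. Suppose that all connected induced subgraphs with more than $b$ and at most $3b/2$ vertices have ratio $\Gamma$. Then, for every $c\ge0$, some $b$-separator costs at most $(3\kappa+4\Gamma)\,c\cdot x$.*

**Proof.** By continuity, assume $c>0$. First delete an outcome of Proposition 3 of cost at most $3\kappa\,c\cdot x$. Let $C$ be a remaining component with $b+t$ vertices, $t\ge1$, and put $W_C=\sum_{v\in C}c_vx_v$. Proposition 2(b) gives $t\le b/2$ and $W_C>0$. Define $z=tc/(2\Gamma W_C)$.

Start with $H=G[C]$, and repeat the following step while $H$ has more than $b$ vertices. On $H$ we have $\Gamma\,x\cdot z\le t/2<\mathrm{RB}_t(H)$, so $z$ is not $t$-expanding. Thus some $Z\subseteq V(H)$ satisfies

$$c(Z)<\frac{2\Gamma W_C}{t}\min\{t,|\operatorname{out}(Z)|\}.$$

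Delete $Z$, and replace $H$ by the giant component, stopping if there is none. All other components have at most $3b/4$ vertices.

The sets $\operatorname{out}(Z)$ of all steps but the last contain fewer than $t$ vertices in total. The minima above therefore sum to less than $2t$, and the cost incurred in $C$ is less than $4\Gamma W_C$. Sum over $C$. □

## 3. General Graphs

### 3.1. A Lower Bound

**Proposition 5.** *For every sufficiently large $b$, there are a graph $G$ and a point $x\in P(G,b)$ such that every $b$-separator has $\Omega(\sqrt{b/\log b})\cdot x(V)$ vertices.*

**Proof.** Let $p=\lceil\log_2b\rceil$ and $m=\lceil\sqrt{bp}\,\rceil$. The graph consists of a clique $U$ with $m$ vertices and an independent set $I$ with $b$ vertices. Each vertex of $I$ chooses $p$ neighbors in $U$, independently and uniformly, with repetition. With probability tending to one:

1. every vertex of $U$ has at most $2m$ neighbors in $I$;
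2. every subset of $U$ with at most $m/4$ vertices contains the neighborhoods of fewer than $m/2$ vertices of $I$.

Indeed, the first property fails with probability at most $me^{-m/3}$ by the Chernoff bound. The second fails with probability at most $2^m(b\,4^{-p})^{\lceil m/2\rceil}\le2^{m-pm/2}$.

Fix such a graph. After the deletion of at most $m/4$ vertices, the component containing the rest of $U$ has more than $b+m-3m/4$ vertices. So every $b$-separator has more than $m/4$ vertices.

Set $x=4m/b$ on $U$ and $x=0$ on $I$. Let $T$ be a subtree with $b+t$ vertices, so that $1\le t\le m$. It contains at least $b-m$ vertices of $I$. If $T$ is rooted in $U$, each of these that is not a leaf has its own child in $U$. Hence at least $b-2m\ge b/2$ of them are leaves.

Let $\ell_v\le2m$ count these leaves attached to $v\in U$. Then $M_T(v)\ge\ell_v$, and

$$\sum_{v\in V(T)}\min\{t,M_T(v)\}x_v\ \ge\ \frac{4m}{b}\sum_{v}\frac{t\,\ell_v}{2m}\ \ge\ t.$$

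Thus $x\in P(G,b)$. As $x(V)=4m^2/b$, the gap is at least $b/(16m)$. □

**Observation 2.** For every $k\ge2$, this point satisfies all the other inequalities in the natural-space formulation of Furini et al. (2022).

- The tightened Benders and degree coefficients are at least those of (1). For the degree coefficients, use $t\le m\le b$.
- If $G[Y]$ has a component with more than $b$ vertices, then $x(Y)\ge1$ by (1). Otherwise $G[Y]$ fits into two shores, since it has at most $2b$ vertices and at most one component that is not a single vertex. So the bin-packing constraints hold.
- The cover inequalities require $x(Y)\ge\min\{|Y|-b,j\}$ when $|Y|>b$ and $G[Y]$ is $j$-connected. In that case at least $jb/2$ edges join $Y\cap I$ to $Y\cap U$. Hence $|Y\cap U|\ge jb/(4m)$ and $x(Y)\ge j$.
- The star inequalities concern vertices of degree at least $b$, and there are none.
- The precedence constraints require $x_w\le x_v$ only if every neighbor of $w$ other than $v$ is a neighbor of $v$. This never happens for $w\in U$ and $v\in I$.

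### 3.2. A Matching Upper Bound

In this section, $H$ is connected with $n$ vertices, $z$ is $t$-expanding, and $W=x\cdot z$. Since $W\ge x(V(H))$, we may assume $W>0$.

For a nonempty set $Y$ and $\rho\ge0$, put $d(Y,v)=\min_{y\in Y}d(y,v)$ and

$$Z(Y,\rho)=\{v: d(Y,v)-x_v\le\rho<d(Y,v)\}.$$

Consider a path from $Y\cup\{u:d(Y,u)\le\rho\}$ to $\{u:d(Y,u)>\rho\}$. Its first vertex in the latter set belongs to $Z(Y,\rho)$. Observation 1(a) and (3) therefore give

$$z(Z(Y,\rho))\ge\min\big\{t,\ |Y\cup\{u:d(Y,u)\le\rho\}|,\ |\{u:d(Y,u)>\rho\}|\big\}. \tag{4}$$

Each $v$ belongs to $Z(Y,\rho)$ for an interval of values $\rho$ of length $x_v$, so

$$\int_0^\infty z(Z(Y,\rho))\,d\rho=W. \tag{5}$$

We first find a vertex that is near almost all the others.

**Proposition 6.** *Let $n$ be sufficiently large, and let $s$ be an integer with $1\le s\le\min\{t,n^{0.6}\}$. There is a vertex $r$ with $x_r\le4W/s$ such that the distances $d(r,u)$ exceeding $6W/s$ sum to at most $7W$.*

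**Proof.** Put $\delta=2W/s$, and call $u,v$ *close* if $d(u,v)\le\delta$. Between any two sets of at least $s$ vertices there is a close pair. Otherwise (4) and (5) would give $W\ge s\delta=2W$.

Suppose that every ball of radius $2\delta$ has fewer than $s$ vertices. Start with $Y=\emptyset$ and with all vertices available. Choose an available $v$, and let $N$ be the set of available vertices close to it. Let $X=\{v\}$ if $|N|<\sqrt s$, and $X=N$ otherwise. Add $X$ to $Y$, and make $X$ and all vertices close to it unavailable. At most $\sqrt s\,|X|$ vertices become unavailable: in the first case $v\in N$ unless $N$ is empty, and in the second they all lie in $B(v,2\delta)$.

Repeat until $|Y|\ge s$. At most $2s^{3/2}\le2n^{0.9}$ vertices become unavailable in total. At least $s$ remain, and none is close to $Y$, a contradiction.

Hence some $r$ has $|B(r,2\delta)|\ge s$, and in particular $x_r\le2\delta$. Let $f(\rho)=|\{u:d(r,u)>\rho\}|$. By (4) and (5), $\int_{2\delta}^\infty\min\{s,f(\rho)\}\,d\rho\le W$. This forces $f(3\delta)<s$. The distances in question sum to $3\delta f(3\delta)+\int_{3\delta}^\infty f(\rho)\,d\rho\le7W$. □

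Buying everything costs at most $tW$, and buying only $r$ leads to a total cost of $O(nW/s)$. Together these give ratio $O(\sqrt n)$. The sharp bound needs an intermediate purchase.

**Proposition 7.** *Every connected graph with $n\ge2$ vertices has ratio $O(\sqrt{n/\log n})$.*

**Proof.** Put $L=\ln n$ and $\alpha=\sqrt{n/L}$. Since $\mathrm{RB}_t(H)\le tW$, we may assume that $n$ is large and that $t>\alpha$. If $t\ge\sqrt{nL}$, apply Proposition 6 with $s=\lceil\sqrt{nL}\,\rceil$. The set $A=\{r\}$ then gives $\mathrm{RB}_t(H)\le(8\alpha+7)W$.

In the remaining case, put

$$J=\frac{\sqrt{nL}}{t}\in(1,L),\qquad \ell=1+\ln J,\qquad \sigma=\frac{10^6\ell^2W}{L}.$$

Note that $n/t=J\alpha$ and $t/L=\alpha/J$. Both $t$ and $\alpha$ are $n^{1/2+o(1)}$. Take $r$ from Proposition 6 with $s=t$, and define $R(A)=\alpha W+\operatorname{rent}(A)$. Then $R(\{r\})\le8J\alpha W$.

Among the connected sets containing $r$, let $A$ minimize

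$$x(A)+\sigma\ln R(A).$$

Comparison with $\{r\}$ gives

$$t\,x(A)\le 4W+10^6\alpha W\,\frac{\ell^2\ln(8J)}{J}=O(\alpha W).$$

It remains to show that $R:=R(A)<6\alpha W$. We assume the contrary and construct a set that violates (3).

*Step 1: choosing a scale.* The vertices with $\operatorname{dist}(A,u)\le W/(Jt)$ contribute at most $\alpha W$ to the rent. Those with $\operatorname{dist}(A,u)>6W/t$ contribute at most $7W\le\alpha W$. The others contribute at least $R/2$, and their distances lie in at most $\lceil\log_2 6J\rceil\le4\ell$ intervals of the form $(\Delta,2\Delta]$. So there is $\Delta\in[W/(Jt),6W/t]$ such that

$$D=\{u:\Delta<\operatorname{dist}(A,u)\le2\Delta\}\quad\text{satisfies}\quad \Delta|D|\ge\frac{R}{16\ell}. \tag{6}$$

In particular, $|D|\ge\alpha t/(16\ell)=n^{1-o(1)}$.

*Step 2: using the optimality of $A$.* For a vertex $v$, let $D_v=\{u\in D:d(u,v)-x_v\le\Delta/2\}$. If $D_v\ne\emptyset$, adding to $A$ a shortest path to $v$ increases $x(A)$ by at most $5\Delta/2+x_v$. It decreases $R$ by at least $|D_v|\Delta/2$, and hence $\ln R$ by at least $|D_v|\Delta/(2R)$. Therefore

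$$|D_v|\le\frac{7R}{\sigma}\max\{1,x_v/\Delta\}. \tag{7}$$

For $u\in D$, define

$$w(u)=\sum_{v:\,u\in D_v}z_v\min\{1,x_v/\Delta\}.$$

By (7) and (6), $\sum_{u\in D}w(u)\le7RW/(\sigma\Delta)\le112\,\ell W|D|/\sigma$. Thus a set $D'$ containing at least half of $D$ satisfies

$$w(u)\le\mu:=\frac{224L}{10^6\ell}\qquad(u\in D').$$

*Step 3: balls around $D'$ are small.* We claim that

$$|B(u,\Delta/4)|\le4\mu\qquad(u\in D'). \tag{8}$$

We may assume $x_u\le\Delta/4$, as otherwise the ball is empty. The set $D\cap B(u,\Delta/2)$ lies in $D_u$, which by (7) has at most $7R/\sigma\le n^{1/2+o(1)}$ vertices. So at least $t$ vertices lie outside $B(u,\Delta/2)$. The average of $z(Z(\{u\},\rho))$ over $\rho\in[\Delta/4,\Delta/2]$ is at most $4w(u)\le4\mu<t$. Now (4) gives (8).

*Step 4: many vertices are enclosed by a few long vertices.* Let $U=\{v:x_v\ge\Delta/16\}$. Then $|U|\le z(U)\le16W/\Delta\le16Jt$. Call $u\in D'\setminus U$ *enclosed* if every path of $H-U$ starting at $u$ has length less than $\Delta/16$.

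Each vertex of $D'\setminus U$ that is not enclosed starts a path with length in $[\Delta/16,\Delta/8)$. A maximal vertex-disjoint family of these paths has at most $16\,x(V(H))/\Delta\le16Jt$ members. Every such vertex is within distance $\Delta/4$ of the start of a member. By (8), there are at most $64\mu Jt\le n^{1/2+o(1)}$ such vertices. Hence $n^{1-o(1)}$ vertices are enclosed.

Let $u$ be enclosed. By (8), its component in $H-U$ has at most $4\mu\le n/2$ vertices. Let $N_u\subseteq U$ be the neighborhood of that component. Each $v\in N_u$ contributes at least $z_v/16$ to $w(u)$, so $|N_u|\le z(N_u)\le16\mu$.

*Step 5: a random cut.* Form $Z$ by including each vertex of $U$ independently with probability $1/(64J)$. Since $\ln(64J)\le5\ell$, every enclosed $u$ satisfies

$$\Pr[N_u\subseteq Z]\ge(64J)^{-16\mu}\ge n^{-0.1}.$$

Conditioned on this event, $u\in\operatorname{out}(Z)$, and the expectation of $z(Z)$ is at most $16\mu+t/4\le t/2$. By Markov's inequality,

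$$\Pr[u\in\operatorname{out}(Z)\text{ and }z(Z)<t]\ge n^{-0.1}/2.$$

Summing over the enclosed vertices, we find an outcome with $z(Z)<t$ and $|\operatorname{out}(Z)|\ge n^{0.9-o(1)}\ge t$. This contradicts (3). □

**Theorem 1.** *For $b\ge2$,*

$$\sup_G\gamma(G,b)=\Theta\big(\sqrt{b/\log b}\,\big).$$

*The same holds for the relaxation given by the tightened Benders inequalities.*

**Proof.** Proposition 5 and Observation 2 give the lower bounds. For the upper bounds, combine Propositions 1 and 4. Propositions 2(a) and 3(a) give $\kappa=O(\log b)$, and Proposition 7 gives $\Gamma=O(\sqrt{b/\log b})$. □

## 4. Graphs with an Excluded Minor

Let $h\ge4$, let $q=5\binom{h-1}{2}$, and let $\kappa\ge1$ be the constant of Proposition 3(b). We use two further published results.

**Fact 1** (van den Heuvel et al. 2017, corollary 1.3). The vertices of a $K_h$-minor-free graph can be ordered so that $|\operatorname{Reach}(v)|\le q$ for every $v$. Here $\operatorname{Reach}(v)$ consists of $v$, its earlier neighbors, and the earlier vertices that share with $v$ a neighbor later than $v$.

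**Fact 2** (Demaine et al. 2014; see also Chekuri et al. 2021). Consider a connected $K_h$-minor-free graph with lengths $x$ and a nonempty set of terminals. Suppose that $y\ge0$ satisfies $y(Z)\ge1$ whenever $Z$ contains a terminal or separates two terminals. Then some connected set $A$ contains all terminals and has $x(A)\le g\,x\cdot y$, where $g=O(h^2)$.

The primal-dual analysis behind Fact 2 gives a factor proportional to the largest average degree of a minor, which is at most $2q$ by Fact 1. It assumes terminals of length zero. Paying for them adds one to $g$, because $y\ge1$ on terminals.

In Sections 4.1–4.3, $H$ is connected and $K_h$-minor-free, $z$ is $t$-expanding, and $W=x\cdot z$.

### 4.1. Expansion of Large Sets

Put $\varepsilon=1/(8q^2)$. Call $v$ a *hub* if $z(Z)\ge\varepsilon t$ whenever $v\in\operatorname{out}(Z)$, and let $K$ be the set of hubs. For each $v\notin K$, we can fix a set $Z_v$ with

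$$v\in\operatorname{out}(Z_v),\qquad\lambda_v:=z(Z_v)\le\min\{z_v,\varepsilon t\}. \tag{9}$$

If $Z$ contains no hub, Observation 1(b) gives $\operatorname{out}(Z)\subseteq\operatorname{out}(\bigcup_{v\in Z}Z_v)$. Applying (3) to this union yields

$$\lambda(Z)\ge\min\{t,|\operatorname{out}(Z)|\}. \tag{10}$$

The key step is that, for small components with no hub on their boundary, the truncation at $t$ can be dropped.

**Proposition 8.** *Let $\mathcal C$ be a family of components of $H-Z_0$ for some $Z_0$, each with fewer than $t$ vertices. Let $s=\sum_{C\in\mathcal C}|C|$, and let $U$ be the set of their neighbors. If $U\cap K=\emptyset$, then $s\le8q^2z(U)$.*

**Proof.** Contract each $C\in\mathcal C$ to a vertex, and apply Fact 1 to the resulting bipartite minor on $\mathcal C\cup U$. Let $N^-(C)$ be the set of neighbors of $C$ that precede it. Then $|N^-(C)|\le q$. If $v',v\in N^-(C)$ and $v'$ is not later than $v$, then $v'\in\operatorname{Reach}(v)$.

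Call $v\in U$ *crowded* if the components $C$ with $v\in N^-(C)$ have at least $t$ vertices in total. There are at most $qs/t$ crowded vertices.

Let $a(C)$ be the last crowded vertex of $N^-(C)$, or $\bot$ if there is none. We regard $\bot$ as preceding all vertices. Let $e(C)$ be the first vertex of $N^-(C)$ after $a(C)$, if it exists. Components with the same pair $(a,e)$ form a *group*, and a component without $e(C)$ forms a group by itself. Every group has fewer than $t$ vertices, because $e(C)$ is not crowded.

For each value of $a$, merge its groups greedily into *batches* of fewer than $2t$ vertices, so that all but at most one have at least $t$ vertices. There are at most $(q+1)s/t$ batches with $a\ne\bot$.

Let $N_X$ be the neighborhood of a batch $X$. As $t\le n/2$, all vertices of $X$ lie in $\operatorname{out}(N_X)$. By (10), $\lambda(N_X)$ is at least half their number. Hence

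$$s/2\le\sum_X\lambda(N_X).$$

To bound this sum, consider a neighbor $v$ of a component $C$ in the batch $X$. There are three cases.

- The vertex $v$ is later than $C$. Then $C\in\operatorname{Reach}(v)$. For a given $v$, this occurs in at most $q$ batches.
- The vertex $v$ is in $N^-(C)$ and is later than $a(C)$. Then $e(C)\in\operatorname{Reach}(v)$ and $a(C)\in\operatorname{Reach}(v)\cup\{\bot\}$. This pair determines the batch. For a given $v$, this occurs in at most $q(q+1)$ batches.
- The vertex $v$ is in $N^-(C)$ and is not later than $a(C)$. Then $v\in\operatorname{Reach}(a)$, where $a\ne\bot$ is common to the whole batch. By (9), such vertices contribute at most $q\varepsilon t$ to $\lambda(N_X)$.

Consequently,

$$s/2\le(q^2+2q)\lambda(U)+q(q+1)\varepsilon s\le2q^2z(U)+s/4.\qquad\square$$

### 4.2. Bounding the Rent

For each vertex $u$, let $r_u$ be the least radius with $|B(u,r_u)|\ge t$, and put

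$$\rho_u=\min\{r_u,\operatorname{dist}(K,u)\}.$$

The triangle inequality gives $|\rho_u-\rho_v|\le d(u,v)$.

**Proposition 9.** *We have $\sum_u\rho_u\le360\,\kappa q^2W$.*

**Proof.** For each $\Delta=2^i$, $i\in\mathbb Z$, let $D_\Delta=\{u:\Delta<\rho_u\le2\Delta\}$. Draw $Z_\Delta$ from Proposition 3(b) with parameter $\Delta/4$. Consider the components of $H-Z_\Delta$ that meet $D_\Delta$. Let $U_\Delta\subseteq Z_\Delta$ consist of their neighbors together with $D_\Delta\cap Z_\Delta$.

A component containing $u\in D_\Delta$ lies in $B(u,\Delta/4)$, so it has fewer than $t$ vertices. Each of its neighbors $v$ satisfies $d(u,v)-x_v\le\Delta/4<\rho_u$, so $v$ is not a hub. Proposition 8 and the bound $z\ge1$ give $|D_\Delta|\le9q^2z(U_\Delta)$. Taking expectations,

$$\sum_u\rho_u\le\sum_\Delta2\Delta|D_\Delta|\le18q^2\sum_vz_v\sum_\Delta\Delta\Pr[v\in U_\Delta]. \tag{11}$$

Fix $v$. The scales $\Delta\le4x_v$ contribute at most $8x_v$ to the inner sum. If $\Delta>4x_v$ and $v\in U_\Delta$, then $v$ is within distance $\Delta/2$ of a vertex of $D_\Delta$, and so $\Delta/2<\rho_v\le5\Delta/2$. At most three scales satisfy this condition, and each contributes at most $\Delta\Pr[v\in Z_\Delta]\le4\kappa x_v$. The inner sum is therefore at most $20\kappa x_v$. □

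### 4.3. Choosing the Set to Buy

We select centers greedily by radius, in the manner of Mettu and Plaxton (2003), and connect them to the hubs.

**Proposition 10.** *Every connected $K_h$-minor-free graph has ratio $O(h^7)$.*

**Proof.** Start with $F=\emptyset$, and scan the vertices by nondecreasing $\rho_u$. Add $u$ to $F$ if $\operatorname{dist}(K\cup F,u)>4\rho_u$. From the moment $u$ has been scanned,

$$\operatorname{dist}(K\cup F,u)\le4\rho_u. \tag{12}$$

Every $f\in F$ has $\rho_f=r_f$, so we can choose a set $B_f$ of $t$ vertices in $B(f,\rho_f)$. These sets are disjoint, because an intersection would put the later center $f$ within distance $2\rho_f$ of the earlier one.

Moreover, $\rho_u\ge\rho_f/2$ for $u\in B_f$. Otherwise $u$ was scanned before $f$, and (12) would have given $\operatorname{dist}(K\cup F,f)\le3\rho_f$ when $f$ was scanned. It follows that $t\sum_{f\in F}\rho_f\le2\sum_u\rho_u$.

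Let $\chi^{fu}$ be the incidence vector of a shortest path from $f$ to $u$, and define

$$y=\frac{z}{\varepsilon t}+\frac2t\sum_{f\in F}\sum_{u\in B_f}\chi^{fu}.$$

Then $t\,x\cdot y\le8q^2W+4\sum_u\rho_u$.

Take $K\cup F$ as the terminals. If $Z$ contains a terminal or separates two terminals, then some terminal $f$ lies in $\operatorname{out}(Z)$. We check that $y(Z)\ge1$.

- If $f\in K$, then $z(Z)\ge\varepsilon t$.
- If $f\in F$ and at least half of $B_f$ lies in $\operatorname{out}(Z)$, then $z(Z)\ge t/2\ge\varepsilon t$ by (3).
- Otherwise, more than $t/2$ of the paths from $f$ end in the giant component, and each of them meets $Z$.

Fact 2 now gives a connected set $A\supseteq K\cup F$ with $x(A)\le g\,x\cdot y$. By (12) and Proposition 9,

$$t\,x(A)+\operatorname{rent}(A)\le8gq^2W+4(g+1)\sum_u\rho_u=O(g\kappa q^2)\,W=O(h^7)\,W.\qquad\square$$

**Theorem 2.** *If $G$ has no $K_h$ minor, then $\gamma(G,b)=O(h^7)$ for every $b\ge2$. The supremum over all such $G$ and all $b$ is $\Omega(h/\log h)$. Both statements also hold for the tightened Benders inequalities.*

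**Proof.** The upper bound follows from Propositions 1, 3(b), 4, and 10.

The graph of Proposition 5 has no $K_{m+2}$ minor, since at most one branch set of a clique minor avoids $U$. Its gap is at least $b/(16m)=\Omega(m/\log m)$. For large $h$, choose $b$ so that $h/2\le m\le h-2$. □

Together, the two theorems show that a minor-closed class has a gap bounded uniformly in $b$ if and only if it is not the class of all graphs.

### 4.4. An Approximation Algorithm

We do not need to separate (1) exactly. As in Carr et al. (2000), it is enough either to round a point or to cut it off.

**Corollary 1.** *For fixed $h$, a randomized algorithm finds an $O(h^7)$-approximate minimum-cost $b$-separator of a $K_h$-minor-free graph in expected polynomial time. The capacity $b$ and the nonnegative integer costs are part of the input.*

**Proof.** Delete all vertices of cost zero, and stop if no component has more than $b$ vertices. Given a rational $x\in[0,1]^V$, we show how to find either a violated inequality (1) or a $b$-separator of cost $O(h^7)\,c\cdot x$.

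The proofs of Propositions 1 and 2 turn an oversized ball, or a set $A$ of value less than $2t/3$, into a violated inequality. To carry out Proposition 4, it therefore suffices to solve the following task for an arbitrary $z\ge0$: find a set violating (3), or a connected set $A$ of value $O(h^7)\,x\cdot z$.

We follow Sections 4.1–4.3. The constructions behind Proposition 3(b) and Facts 1 and 2 take polynomial time. Instead of computing the hubs, start with $K=\{v:z_v\ge\varepsilon t\}$ and $Z_v=\{v\}$ for $v\notin K$.

The only property of $K$ used in Propositions 8 and 9 is (9). They apply (3) only to singletons and to one union of sets $Z_v$ per batch, and we test these sets directly. At most $n$ sets $D_\Delta$ are nonempty. We resample until $\sum_\Delta\Delta\,z(U_\Delta)$ is at most twice the bound $20\kappa W$ on its expectation, a bound that does not depend on (3). The first deletion in Proposition 4 is resampled in the same way.

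Next, test the hypothesis of Fact 2 for $y$ by minimum-cut computations. A failure gives a set $Z$ with $y(Z)<1$ and a terminal $f\in\operatorname{out}(Z)$. If $f\in F$, then $Z$ violates (3). If $f\in K$, then $z(Z)<\varepsilon t\le z_f$. In this case remove $f$ from $K$, put $Z_f=Z$, and restart. Property (9) is preserved, and there are at most $n$ restarts.

Finally, for $\Lambda=1,2,4,\dots$, run the ellipsoid method (Grötschel et al. 1988) on $\{x\in P(G,b):c\cdot x\le\Lambda\}$. At query points in $[0,1]^V$ that satisfy the cost bound, use the procedure above as the oracle. Each run either proves that the polytope is empty or yields a $b$-separator of cost $O(h^7)\Lambda$. The first outcome is impossible once $\Lambda$ is at least the optimum. □

## 5. Conclusions

When the number of shores is not binding, the tightened component and Benders inequalities have worst-case gap $\Theta(\sqrt{b/\log b})$, and a constant gap on every class that excludes a minor. The constant gap depends both on the choice of coefficients and on their capping: it fails for the degree inequalities on grids and for the uncapped inequalities on stars.

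These findings are consistent with the experiments of Furini et al. (2022). There, component and Benders inequalities solved more instances than degree inequalities, and random hypergraphs were the class on which branch-and-price did better. Our bounds do not predict running times, however. The constants are large, and their algorithm separates these inequalities only at integer points.

Two questions remain open. One is the exact dependence on $h$, which lies between $h/\log h$ and $h^7$. The other is which inequalities give useful guarantees when the packing into $k$ shores is binding.
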